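# Beliefs, Transitions, and the Consequences of a Finite Qualitative Markov Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a qualitative Markov chain lets an agent combine *belief revision* with *belief update*. Friedman and Halpern, who introduced this model, called for a language that can express both beliefs and the relative plausibility of sequences of transitions. We study such a language over finite chains with $\kappa$-rankings and fairness conditions, for one agent with perfect recall who observes a fixed set of propositions. The language has temporal operators and two plausibility comparisons, one conditional on the observations so far and one conditional on the states so far. With the first comparison alone, every formula satisfied by some $\kappa$-ranking on runs is satisfied by a finite chain. With the second alone this fails, but satisfiability by a finite chain is decidable, in contrast to the probabilistic case. With both, truth in first-order arithmetic reduces to satisfiability, even if transitions are described only as normal, abnormal, or impossible. Thus, the consequences of the finite Markov assumption have no effective axiomatization. Over arbitrary ordinal-valued priors, however, the whole language is decidable.

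## 1 INTRODUCTION

An agent who is surprised by an observation may conclude that she was mistaken, as in belief revision [Alchourrón, Gärdenfors, and Makinson 1985], or that the world has changed, as in belief update [Katsuno and Mendelzon 1991]. Friedman and Halpern [1996] showed how she can weigh these explanations against each other. She assigns plausibilities to state transitions, combines them into a Markovian prior on runs, and conditions on what she sees.

What does this model commit her to? Friedman and Halpern proved that the Markov assumption places no restriction on beliefs up to any fixed time, since the state can record the whole past (their Theorem 4.4). They concluded that the usual language of belief change is too weak. They left for future work a language in which a user can also compare transitions and sequences of transitions.

To see how such a language would be used, consider a designer who wants to model the owner of a parked car. The designer knows some laws about transitions: parked cars normally stay where they are, and a fuel leak is less plausible than the car being taken and returned. He also has requirements on beliefs: whenever the owner finds the tank unexpectedly empty, she should believe that the car was borrowed. These statements are meant to hold at all times. The designer has no numbers, and he does not know what hidden states are needed. Is there a finite chain that meets his description? What else is true of all such chains?

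We answer these questions for a temporal language with two comparisons. The comparison $\succeq_B$ is conditional on the agent's observations, and expresses beliefs. The comparison $\succeq_T$ is conditional on the states visited so far, and expresses laws about transitions. There is one agent, who has perfect recall and observes a fixed set of propositions. Chains have natural-number ranks, and a fairness condition that says which infinite paths count as runs. We prove four results.

- With $\succeq_B$ alone, the finite Markov assumption costs nothing. If any $\kappa$-ranking on runs satisfies a formula, then so does a finite chain, which can be computed (Theorem 4.1). There is no time bound.
- With $\succeq_T$ alone, the assumption has consequences of its own, and they are decidable in doubly exponential time (Theorem 5.1). The analogous problem for the probabilistic logic PCTL is undecidable [Chodil and Kučera 2024].
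- With both, the consequences are at least as hard as true arithmetic (Theorem 6.1). This holds even if $\succeq_T$ is used only to say that a single transition is normal, abnormal, or impossible.
- If we allow arbitrary state spaces and ordinal-valued priors, the whole language is decidable (Theorem 6.2).

The third result is perhaps the least expected. A purely ordinal specification leaves the transition ranks almost arbitrary, so it seems unable to count. But in a finite chain all abnormal transitions have the same rank up to an unknown constant factor, and this turns out to be enough.

The rest of the paper proceeds as follows. Section 2 defines the language. Section 3 develops ordinal descriptions of systems and shows how to put numbers on them. Sections 4 and 5 treat beliefs and transitions separately, and Section 6 treats them together. Section 7 covers related work, and Section 8 concludes.

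## 2 A LANGUAGE FOR BELIEFS AND TRANSITIONS

Fix a finite set $\Phi$ of primitive propositions, some of which are *observable*. An *observation* is a truth assignment to the observable propositions, and $\Sigma$ is the set of observations. In decision problems, $\Phi$ and its observable part are given along with the formula.

A *system* consists of a set $S$ of states, each with a truth assignment to $\Phi$, a nonempty set $W$ of *runs* $r:\mathbb N\to S$, and a *prior* $\kappa$ that maps runs to ordinals [Spohn 1988]. Lower ranks are more plausible. We put $\kappa(A)=\min_{r\in A}\kappa(r)$ and $\kappa(\emptyset)=\infty$. In a *$\kappa$-system*, all runs have natural-number ranks.

The *history* at a point $(r,n)$ is the sequence of observations in $r$ at times $1,\ldots,n$. Each point has two *information sets*, which we regard as tagged with the time $n$. The set $B(r,n)$ consists of the runs with the same history, and $T(r,n)$ consists of the runs with prefix $r(0),\ldots,r(n)$.

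The language $\mathcal L$ is the closure of $\Phi$ under $\neg$, $\wedge$, $\mathsf X$ ("next"), $\mathsf U$ ("until"), $\succeq_B$, and $\succeq_T$. The temporal operators have their usual meaning along a run, and $\mathsf G$ ("always") is defined from $\mathsf U$. For $O\in\{B,T\}$, we have $(r,n)\models\alpha\succeq_O\beta$ if

$$\kappa\{r'\in O(r,n):(r',n)\models\alpha\}\ \le\ \kappa\{r'\in O(r,n):(r',n)\models\beta\}.$$

We write $\alpha\succ_O\beta$ for $\neg(\beta\succeq_O\alpha)$. The agent *believes* $\alpha$ if $\alpha\succ_B\neg\alpha$. She considers it *possible*, written $\mathsf P\alpha$, if $\alpha\succ_B\mathit{false}$. The sublanguage $\mathcal L_O$ uses only the comparison $\succeq_O$.

A system *satisfies* $\varphi$ if $(r,0)\models\varphi$ for all its runs. It fails to satisfy $\varphi$ exactly when it satisfies $\mathsf P\neg\varphi$. Hence validity and unsatisfiability reduce to each other.

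**Definition 2.1:** A *finite chain* consists of a finite set $S$ of states with truth assignments, together with

- initial ranks $\iota(s)\in\mathbb N\cup\{\infty\}$, with minimum 0;
- transition ranks $t(s,s')\in\mathbb N\cup\{\infty\}$;
- an $\omega$-regular set of *fair* state sequences, membership in which is unaffected by adding or removing a finite prefix.

A transition is *normal* if its rank is 0, *impossible* if its rank is $\infty$, and *abnormal* otherwise. Every state must begin a fair sequence of normal transitions. The chain determines the $\kappa$-system whose runs are the fair sequences for which
$$\kappa(r)=\iota(r(0))+\sum_n t(r(n),r(n+1))$$
is finite. ∎

The set of runs with prefix $s_0,\ldots,s_n$ then has rank $\iota(s_0)+t(s_0,s_1)+\cdots+t(s_{n-1},s_n)$. Thus, the prior is Markovian in the sense of Friedman and Halpern. Fairness affects only events that depend on infinitely many times.

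**Example 2.2:** Let the observable proposition $p$ say that an engine is running, and consider

$$p\wedge\mathsf G\Big(p\Rightarrow(\mathsf Xp\succeq_O\mathit{true})\wedge\big(\mathsf X\neg p\succ_O\mathsf X(p\wedge\mathsf X\neg p)\big)\Big).$$

This says that it is never surprising if the engine keeps running, and that a failure at the next step is more plausible than one at the step after. For either $O$, it is satisfied by a $\kappa$-system in which failing at time $n\ge1$ has rank $n$ and never failing has rank 0.

For $O=T$, no finite chain satisfies it. Every reachable $p$-state would have a normal successor that is a $p$-state with a strictly larger finite failure rank.

For $O=B$, three states suffice. Initially the engine is sound or faulty, both with rank 0. A sound engine runs forever. A faulty one keeps running with rank 1 and fails permanently with rank 0. ∎

## 3 ORDINAL DESCRIPTIONS OF SYSTEMS

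### 3.1 Types and Views

Fix a formula $\varphi$. A *type* is a truth assignment to $\Phi$ and the subformulas of $\varphi$ that respects $\neg$ and $\wedge$. Let $Q$ be the set of types. We write $q\to q'$ if, for all the relevant subformulas,

$$q(\mathsf X\alpha)=q'(\alpha),\qquad q(\alpha\mathsf U\beta)=q(\beta)\vee\big(q(\alpha)\wedge q'(\alpha\mathsf U\beta)\big).$$

A sequence $q_0\to q_1\to\cdots$ is *fulfilling* if, for each subformula $\alpha\mathsf U\beta$, infinitely many $q_n$ make $\beta$ true or $\alpha\mathsf U\beta$ false. The true types along a run are fulfilling.

Call primitive propositions and comparisons *basic*. Two standard facts follow by induction on subformulas [Vardi and Wolper 1994]. Each sequence of assignments to the basic formulas extends to exactly one fulfilling sequence. Also, if $q\to q'$, then $q$ is determined by $q'$ and the basic formulas true in $q$.

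An *$O$-view* is a nonempty set $V$ of types with a total preorder $\le$, read as a comparison of ranks. We require that each member of $V$ make a subformula $\alpha\succeq_O\beta$ true exactly when every member satisfying $\beta$ is $\ge$ some member satisfying $\alpha$.

We will build systems from *labeled runs*. A labeled run is a run together with a rank and a fulfilling sequence of types, its *labels*, that agrees with it on $\Phi$. A nonempty set of labeled runs defines a system, where each run gets the least rank with which it occurs.

**Lemma 3.1:** *Suppose that, for each comparison $\succeq_O$ used in $\varphi$, the labels occurring in each $O$-information set form an $O$-view when ordered by their least ranks. Then every label is the true type of its point.*

**Proof:** We use induction on subformulas. The temporal cases follow from the definitions of $\to$ and fulfillment. For $\alpha\succeq_O\beta$, the induction hypothesis shows that the rank of $\alpha$ in an information set is the least rank of a label satisfying $\alpha$, and likewise for $\beta$. The definition of a view now gives the claim. ∎

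### 3.2 Tableaux

An *ordered tree* is a rooted tree without leaves that has a nonempty, finite, totally preordered set of *cells* at each node. Each edge carries a *link*. This is a total preorder on the disjoint union of the two sets, extending both, in which every cell of the child is $\ge$ some cell of the parent. A map from cells to a totally ordered set *represents* the tree if it induces the given order on every link.

A *track* is a sequence of cells at consecutive nodes of a branch, going away from the root. It is *rising* if each cell is $\le$ the next, *falling* if each is $\ge$ the next, and *level* if both hold. It is *proper* if it has infinitely many strict steps. One track lies *below* another if they pass through the same nodes and the first is strictly smaller at each.

**Definition 3.2:** An *$O$-tableau* is an ordered tree together with a map $f$ on cells, such that:

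- (a) The cells at each node form an $O$-view, and all root cells satisfy $\varphi$.
- (b) For each non-root cell $b$, there is a cell $a$ at the parent with $a\to b$ and $a\le b$.
- (c) For each cell $a$, the cell $f(a)$ is at a child, $a\to f(a)$, and $f(a)\le a$.
- (d) If $O=B$, the children of a node are indexed by distinct observations, and all cells of a child have its observation. If $O=T$, they are indexed by distinct numbers in $\{0,\ldots,|Q|\}$, and the cells at each node agree on $\Phi$. ∎

The *thread* from a cell $c$ is the falling track $c,f(c),f^2(c),\ldots$. By (b), some rising track whose steps satisfy $\to$ leads from the root to $c$. Such a track, followed by the thread from $c$, is an *arch* with *peak* $c$. Given a representation, assign to each arch the value of its peak. No cell on an arch has a larger value than the peak, so

$$\text{the least value of an arch through a cell is the value of that cell.}\tag{1}$$

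We consider the following conditions on tableaux.

**P1.** Every thread is fulfilling.

**P2.** There is no proper falling track.

**P3.** No proper rising track lies below a level track.

**P4.** No branch has both a proper rising track and an infinite level track.

**P5.** Every thread eventually consists of cells that are minimal in their views.

Note that P4 implies P3.

**Lemma 3.3:** *Suppose a system satisfies $\varphi$. Then there is an $O$-tableau satisfying P1 and P2 whose nodes are $O$-information sets, including any one prescribed set. It is represented by the map $u$, where $u(x,q)$ is the least rank of a run that has type $q$ in $x$. For a $\kappa$-system, it satisfies P3. For a finite chain, with $O=T$ and $\varphi\in\mathcal L_T$, it satisfies P4 and P5.*

**Proof:** The cells at $x$ are the types occurring in $x$. The children of $x$ are the information sets at the next time that are contained in $x$. Order all views and links by $u$. Condition (b) follows by considering a run of least rank through $b$.

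Well-order the runs so that lower ranks come first. Let the *witness* of a cell be the first run through it, and let $f$ send the cell to the next cell of its witness. This gives (c). If $O=T$, start from a single initial state, and keep only the children to which $f$ points and the child leading to the prescribed set.

Along a thread, the witnesses never increase in the well-order, so they are eventually equal to one run $r$. This proves P1. P2 holds because the ordinals are well-ordered. P3 holds in a $\kappa$-system because a proper rising track has unbounded values.

In the last case, an induction on formulas shows that the type at $(r,n)$ depends only on $r(n),r(n+1),\ldots$. Hence $u(x,q)-\kappa(x)$ depends only on $q$ and the last state of $x$. Values within a view therefore differ by at most a constant, which gives P4. Finally, all sufficiently long prefixes of the eventual witness $r$ have rank $\kappa(r)$, which gives P5. ∎

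A tableau is *regular* if it is the unfolding of a finite graph.

**Lemma 3.4:** *For each $O$ and each selection of P1–P5, we can decide in doubly exponential time whether an $O$-tableau satisfying them exists. If one does, we can compute a regular one.*

**Proof:** Consider a game in which one player chooses a root view. In each round she then chooses the children, the links, and the values of $f$ at the current node, and her opponent chooses a child. She wins if the resulting branch contains no violation of the conditions. Her winning strategies are the required tableaux. There are $2^{\mathrm{poly}(|Q|)}$ possible moves.

A nondeterministic Büchi automaton with $n=\mathrm{poly}(|Q|,|\varphi|)$ states recognizes violations by guessing one or two tracks. It has an equivalent deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities [Piterman 2007]. A parity game with $v$ positions and $d$ priorities can be solved in time $v^{O(d)}$, and its winner has a positional strategy [Zielonka 1998]. Apply this to the product of the game and the automaton. ∎

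### 3.3 From Orders to Numbers

An ordered tree is *$m$-bounded* if there are at most $m$ strict steps in each falling track, and in each rising track that lies below a level track.

A regular tableau that satisfies P2 and P3 is $m$-bounded for $m=g|Q|^2$, where $g$ is the number of nodes in its graph. Otherwise, two strict steps would begin at the same graph node with the same type or pair of types. Repeating the segment between them forever would violate P2 or P3.

The next lemma shows that such a tree has a representation in which each value is an earlier value plus a bounded increment.

**Lemma 3.5:** *Consider an $m$-bounded ordered tree with at most $N$ cells per node. For each non-root cell $b$, let $p(b)$ be a greatest cell of the parent with $p(b)\le b$. Then the tree has a representation $U$ in $\mathbb N$ such that*
$$U(b)=U(p(b))+w(b).$$
*The increment $w(b)\ge0$ depends only on $b$, its incoming link, and the subtree at its node, and it is 0 if $b$ and $p(b)$ are equivalent. The increments and the root values are bounded by a constant depending only on $m$ and $N$.*

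**Proof:** Let $\lambda(a)$ be one more than the largest number of strict steps in a falling track from $a$. For $a<a'$ at the same node, let $\mu(a,a')$ be the largest number of strict steps in a rising track from $a$ that lies below a level track from $a'$. Put $L=(m+2)N$, and define

$$U(a)=\sum_{c\le a}L^{\lambda(c)}\ \text{ at the root},\qquad w(b)=\sum_{p(b)<c\le b}L^{\lambda(c)}.$$

Here $c$ ranges over the cells at the node of $a$ or $b$, respectively. Both sums are at most $NL^{m+1}$.

We show by induction on depth that equivalent cells get equal values, and that for $a<a'$ at the same node,

$$U(a')-U(a)\ \ge\ (\mu(a,a')+2)\,N L^{\lambda(a')-1}.\tag{2}$$

The right side is at most $L^{\lambda(a')}$, so this holds at the root.

Now consider a link, with $a,a'$ at the parent and $b,b'$ at the child. It is immediate from the definitions and the induction hypothesis that equivalent cells get equal values, and that $a<b$ implies $U(a)<U(b)$.

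Suppose $b<a'$. Let $\delta=1$ if $p(b)<b$, and let $\delta=0$ otherwise. Each $c$ in the sum for $w(b)$ has $c<a'$, and so $\lambda(c)\le\lambda(a')-1$. Hence $w(b)\le\delta NL^{\lambda(a')-1}$, and

$$U(a')-U(b)\ \ge\ (\mu(p(b),a')-\delta+2)\,NL^{\lambda(a')-1}>0.\tag{3}$$

It remains to prove (2) for $b<b'$. If $b'$ is equivalent to some $a'$, then $\mu(b,b')\le\mu(p(b),a')-\delta$ and $\lambda(b')\le\lambda(a')$, so (3) suffices. Otherwise $p(b')<b'$, and we claim that $U(b')-U(b)\ge L^{\lambda(b')}$.

- If $p(b')\le b$, then $p(b')$ and $p(b)$ are equivalent, and $w(b')-w(b)$ is a sum that includes $L^{\lambda(b')}$.
- If $b<p(b')$, then $U(b)<U(p(b'))$ by (3), and $w(b')\ge L^{\lambda(b')}$.

This completes the induction, and shows that $U$ represents every link. ∎

## 4 REASONING ABOUT BELIEFS

A specification of beliefs can force conditional ranks to take infinitely many values, as Example 2.2 shows. A finite chain cannot store these values in its state. We arrange instead for each run to accumulate the rank that it will need later. The state has two components: one determines what is true, and the other determines what is paid.

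**Theorem 4.1:** *If $\varphi\in\mathcal L_B$ is satisfied by some $\kappa$-system, then it is satisfied by a finite chain. Whether this is the case can be decided in doubly exponential time, and a chain can be computed.*

**Proof:** By Lemmas 3.3 and 3.4, it suffices to build a chain from a regular $B$-tableau satisfying P1–P3. Take $U$, $p$, and $w$ from Lemma 3.5, breaking ties in the choice of $p$ by a fixed order on types. Then $p$ and $w$ depend only on the type and the edge of the finite graph.

We first build a weighted graph. For each graph node $v$ and types $q,z$ in its view, there is an *early* state $(v,q,z)$ and a *late* state $(v,q)$. Both take their truth assignment from $q$. The initial states are the early states at the root, with initial weight $U(z)$. For each edge from $v$ to $v'$, there are the following transitions:

- from $(v,q,z)$ to $(v',q',z')$, with weight $w(z')$, if $q\to q'$, $q\le q'$, and $p(z')=z$;
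- from $(v,q,q)$ and from $(v,q)$ to $(v',q')$, with weight 0, if $f$ sends $q$ along this edge to $q'$.

A sequence is fair if all its states are eventually late.

A path from an initial state follows the branch of the tableau named by its observations. While it is early, its accumulated weight is the value of its $z$-cell. It can become late only when $z=q$. Thus, the $q$-cells of a fair path form an arch, and the weight of the path is the value of that arch. Conversely, every arch arises in this way: choose the $z$-cells by applying $p$ repeatedly to the peak.

We now normalize the weights. Delete the states from which no late state is reachable. Let $e(s)$ be the least weight of a path from $s$ to a late state. Define $t(s,s')$ as the weight of the transition plus $e(s')-e(s)$. Define $\iota(s)$ as the initial weight plus $e(s)-e_0$, where $e_0$ is chosen to make the minimum 0. All other ranks are $\infty$.

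These ranks are nonnegative. A cheapest path to a late state, followed by a thread, is fair and has only normal transitions. We therefore have a finite chain. By telescoping, the rank of each run is its weight minus $e_0$.

Label the runs by their $q$-components. The labels are fulfilling by P1. By (1), the labels occurring with a given history, ordered by least rank, form the view at the corresponding node. By Lemma 3.1 they are the true types, so $\varphi$ is satisfied. ∎

In this chain the agent can evaluate all the comparisons in $\varphi$, and all her beliefs about the current values of $\Phi$, by remembering just the graph node $v$. A finite memory suffices, even when her conditional ranks are unbounded.

## 5 REASONING ABOUT TRANSITIONS

The last construction relies on the agent not seeing the component $z$. The comparison $\succeq_T$ sees the whole state, so we now need a representation in which the values at each node stay within a bounded distance of each other. We show that P4 is enough to guarantee one.

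**Theorem 5.1:** *It is decidable in doubly exponential time whether a formula $\varphi\in\mathcal L_T$ is satisfied by a finite chain, and if so, a chain can be computed. The same holds if we consider only chains in which every sequence is fair.*

**Proof:** By Lemmas 3.3 and 3.4, for the first claim it suffices to build a chain from a regular $T$-tableau satisfying P1, P2, P4, and P5. Let $m=g|Q|^2$ as in Section 3.3.

*Generations.* Give the root cells *generation* 0. The *epoch* of a node is the least generation $k$ of its cells, and its cells of generation $k$ are *old*. Give a cell of a child generation $k$ if it is $\le$ some old cell of the parent, and generation $k+1$ otherwise.

By induction, a link whose parent has epoch $k$ contains only generations $k$ and $k+1$, and its cells of generation $k$ are closed downward. Epochs never decrease along a branch, and generation $k$ occurs only in epochs $k-1$ and $k$.

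We claim that a rising track within one epoch has at most $m$ strict steps. Any finite stretch of a branch within one epoch carries a falling track of old cells, found by tracing back from its last node. If a rising track on this stretch had more than $m$ strict steps, two of them would begin at the same graph node, with the same types on both tracks. Repeating the segment between them would give a branch with a proper rising track and an infinite falling track. The latter is eventually level by P2, contradicting P4.

It follows that a rising track within one generation has at most $2m+1$ strict steps.

*A representation with bounded differences.* For each $k$, form an ordered tree by keeping only the cells of generation $k$ and adding a dummy cell at every node. In each link, the two dummy cells are equivalent and lie strictly below all the others. This tree is $(m+1)$-bounded. Let $U_k$ be its representation from Lemma 3.5.

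Applying $p$ repeatedly to a cell traces out a rising track with at most $2m+2$ strict steps, and only strict steps have nonzero increments. Hence all values of $U_k$ are less than a constant $C$ that is independent of $k$. For a cell $c$ of generation $k$, put
$$U(c)=kC+U_k(c).$$
The earlier generation in each link lies strictly below the later one, so $U$ represents the tableau. Values at a single node differ by less than $2C$.

*The chain.* Let $\min(x)$ be the least value at node $x$. The *profile* of $x$ consists of its index as a child (if any), its graph node, and the function $q\mapsto U(x,q)-\min(x)$. There are finitely many profiles, and they are our states. Each takes its truth assignment from its view.

For each profile, choose one node $x$ that has it. For each child $y$ of $x$, add a transition to the profile of $y$ with rank $\min(y)-\min(x)$, which is nonnegative by (b). The root profile is the only initial state. A sequence is fair if some suffix of it carries a thread.

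The possible prefixes of this chain correspond one-to-one to the nodes of the tableau. Adding the rank of a prefix to the function in its last profile again gives a representation, since it agrees on each link with a translate of $U$ on a copy of that link. We use this representation from now on. In it, the least value at a node is the rank of the prefix.

The types in a view agree on all basic formulas. A non-root cell therefore has only one $\to$-predecessor at the parent, and (b) and (c) show that threads are level. In particular, the thread from a minimal cell stays minimal and uses only normal transitions. So we have a finite chain.

Its runs are exactly the branches that carry arches. By P5 and the fact that threads are level, the rank of such a run equals the value of the arch. Labeling runs by arches and applying (1) and Lemma 3.1 shows that $\varphi$ is satisfied. To compute the chain, search for a finite set of profiles and transition ranks that represents all the links; we have shown that one exists.

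*Chains in which every sequence is fair.* Here we add one more condition on tableaux. On each branch whose minimal cells are eventually level, the unique fulfilling sequence that matches the views on basic formulas must eventually consist of minimal cells.

This condition is necessary, since such a branch is now a run. A Büchi automaton can recognize its violation by guessing the sequence, so Lemma 3.4 still applies. Conversely, under this condition every path of finite rank in the chain above has a fulfilling labeling that is eventually minimal, and that can be extended back to the root by (b). All its cells have value at most the rank of the path. Adding these labeled runs does not change the least rank of any label, so Lemma 3.1 applies as before. ∎

## 6 COMBINING BELIEFS AND TRANSITIONS

### 6.1 Finite Chains

Laws about transitions can prevent a chain from hiding information in the way used in Section 4. They can thus force the rank of a hypothesis to grow in bounded steps. The agent's beliefs can then compare the accumulated totals.

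**Theorem 6.1:** *Given a sentence $\sigma$ of first-order arithmetic, we can compute a formula $\varphi_\sigma\in\mathcal L$ such that*

- *if $\sigma$ is true, then $\varphi_\sigma$ is satisfied by a finite chain with transition ranks in $\{0,1,\infty\}$ in which every sequence is fair;*
- *if $\sigma$ is false, then no finite chain satisfies $\varphi_\sigma$.*

*The formula uses $\succeq_T$ only to compare formulas $\mathsf X\alpha$, with $\alpha$ propositional, to true and false. In particular, the set of formulas valid in all finite chains is not arithmetical, and so is not recursively enumerable.*

**Proof:** The proof has three steps.

*Step 1: Ranks as registers.* Consider a flowchart program with finitely many registers. Its instructions have the forms `inc x`, `x := y`, and `skip`, and it can branch on tests $x<y$. A register named `0` is never changed. We use an unobservable proposition for each register, and a distinct observation for each instruction occurrence. One further observation is not an instruction.

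The *source* of $x$ under instruction $o$ is $y$ if $o$ is `x := y`, and is $x$ otherwise. Let $\Lambda$ be the conjunction of the formulas $x\succeq_B\mathit{true}$ for all registers $x$, together with one law for each $o$ and $x$. Writing $y$ for the source and $\gamma$ for $\mathsf X(o\wedge x)$, the law is

$$\mathsf G\big((\gamma\Rightarrow y)\wedge(y\Rightarrow\theta)\big).$$

Here $\theta$ is $(\mathit{true}\succ_T\gamma)\wedge(\gamma\succ_T\mathit{false})$ if $o$ is `inc x`, and is $\gamma\succeq_T\mathit{true}$ otherwise.

Suppose that a finite chain satisfies $\Lambda$, and let $K\ge1$ bound its finite transition ranks. For a sequence $h$ of instructions, let the *content* of $x$ be the least rank of a prefix that has history $h$ and ends in an $x$-state. Initially all contents are 0.

A prefix with history $ho$ can end in an $x$-state only by extending one that ends in a $y$-state. The cheapest such extension costs between 1 and $K$ if $o$ is `inc x`, and costs 0 otherwise. Thus, assignments are executed exactly, and `inc x` adds an amount between 1 and $K$ to $x$. Other registers keep their contents. All contents are finite, so every sequence of instructions is a possible history. The formula $x\succ_By$ expresses the test $x<y$.

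There is an *exact* chain satisfying $\Lambda$, with $K=1$. Its states are the pairs $(o,x)$ and a sink that has the extra observation and satisfies no register proposition. There is a transition from $(o,y)$ to $(o',x)$ when $y$ is the source of $x$ under $o'$. Its rank is 1 if $o'$ is `inc x`, and 0 otherwise. Every state has a normal transition to the sink, all initial ranks are 0, and every sequence is fair.

*Step 2: Exact computation from inexact increments.* Let a register `b` hold a fixed number $M\ge2$, and consider the following routines.

```
MUL(z): z' := 0; i := 0;
        while i < z do { inc i;  j := 0; while j < b do { inc j; inc z' } };
        z := z'

DIV(z): z' := 0; i := 0;
        while i < z do { inc z'; j := 0; while j < b do { inc j; inc i } };
        z := z'
```

Each inner loop runs between $M/K$ and $M$ times. The outer loop of MUL runs between $z/K$ and $z$ times, so its result lies between $zM/K^2$ and $KzM$. Each outer iteration of DIV adds between $M/K$ and $KM$ to `i`, so its result lies between $z/(KM)$ and $K(Kz/M+1)$.

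Suppose that $z$ is within a factor $E\ge1$ of $M^e$. Then MUL leaves it within a factor $2K^2E$ of $M^{e+1}$. If $e\ge1$, then DIV leaves it within a factor $2K^2E$ of $M^{e-1}$.

We simulate a counter machine [Minsky 1967] by representing a counter value $c$ by a register $z$ with intended content $M^{2c}$. Initialization is `z := 0; inc z`. An increment is two calls of MUL, and a decrement of a nonzero counter is two calls of DIV. The zero test is `z < b`.

In the exact chain, this simulation is correct for every $M\ge2$. In any finite chain satisfying $\Lambda$, the error after $\ell$ calls is at most a factor $E=(2K^2)^{\ell+1}$, provided that the earlier tests were answered correctly. If $M>E$, then $c=0$ gives $z\le E<M$, while $c\ge1$ gives $z\ge M^2/E>M$. By induction, the simulation is correct for any prescribed number of steps once $M$ is large enough.

*Step 3: Quantifiers.* Write $\sigma$ as $\mathsf Q_1x_1\cdots\mathsf Q_kx_k\,R$, with $k\ge1$ and $R$ quantifier-free. Define the decidable predicate

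$$R^*(a_1,\ldots,a_k)\ =\ (\mathsf Q_1x_1\le a_1)\cdots(\mathsf Q_kx_k\le a_k)\,R.$$

It is increasing in the existential bounds and decreasing in the universal ones. For any nondecreasing, unbounded functions $g_i:\mathbb N\to\mathbb N$,

$$\sigma\iff\mathsf Q_1a_1\cdots\mathsf Q_ka_k\ R^*(g_1(a_1),\ldots,g_k(a_k)).\tag{4}$$

To see this, fix $a_1,\ldots,a_{k-1}$. By monotonicity, quantifying over $a_k$ gives the limiting truth value as $a_k\to\infty$. Only finitely many tuples $(x_1,\ldots,x_{k-1})$ are involved, so this limit is obtained by removing the bound on $x_k$. Now repeat the argument for $a_{k-1},\ldots,a_1$.

For each $i$, introduce a register $y_i$, an instruction $\mathit{in}_i$ that increments it, and a skip instruction $\mathit{end}_i$. The program starts at $\mathit{end}_k$ and proceeds as follows.

1. It increments `b` a nondeterministic number of times, at least twice.
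2. For each $i$, it increments a fresh register from 0 until that register is at least $y_i$, adding one to simulated counter $i$ on each iteration.
3. It simulates a counter machine that decides $R^*$ on these counters, and ends at an instruction $\mathit{accept}$ or $\mathit{reject}$.

Let $\mathit{legal}$ say that the next observation is a permitted successor of the current instruction. This is a Boolean combination of formulas $o$, $\mathsf Xo'$, and $x\succ_By$. Put $\psi_{k+1}=\neg\mathsf P(\mathit{legal}\ \mathsf U\ \mathit{reject})$, and

$$\psi_i=\begin{cases}\mathsf{PX}\big(\mathit{in}_i\ \mathsf U\ (\mathit{end}_i\wedge\psi_{i+1})\big)&\text{if }\mathsf Q_i=\exists,\\[2pt]\neg\mathsf{PX}\big(\mathit{in}_i\ \mathsf U\ (\mathit{end}_i\wedge\neg\psi_{i+1})\big)&\text{if }\mathsf Q_i=\forall.\end{cases}$$

Let $\varphi_\sigma=\Lambda\wedge\psi_1$.

The truth of each $\psi_i$ depends only on the history, and every sequence of instructions is possible. So a finite chain satisfying $\Lambda$ satisfies $\psi_1$ exactly when $\mathsf Q_1a_1\cdots\mathsf Q_ka_k\,H(a)$. Here $H(a)$ says that no execution of the program rejects after the history $\mathit{in}_1^{a_1}\mathit{end}_1\cdots\mathit{in}_k^{a_k}\mathit{end}_k$.

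In the exact chain, $H=R^*$. By (4), this chain satisfies $\varphi_\sigma$ if $\sigma$ is true.

Conversely, suppose that some finite chain satisfies $\varphi_\sigma$, and fix $a$. Register $y_i$ holds a number between $a_i$ and $Ka_i$. Hence the number $a_i'$ loaded into counter $i$ lies between $a_i/K$ and $Ka_i$, whatever $M$ is. There are only finitely many such tuples $a'$, so the running time of the counter machine on them is bounded.

By Step 2, an execution with sufficiently large $M$ correctly decides $R^*(a')$ for one of these tuples. Thus, $H(a)$ implies $R^*(a')$ for some such $a'$. By monotonicity, it implies $R^*(g_1(a_1),\ldots,g_k(a_k))$, where $g_i(n)=Kn$ for existential $i$ and $g_i(n)=\lfloor n/K\rfloor$ for universal $i$. By (4), $\sigma$ is true. ∎

### 6.2 Unrestricted Priors

Is this difficulty inherent in the language? We show that it disappears over arbitrary systems. We cannot simply merge the two kinds of tableau, since infinitely many prefixes may share a history, each with its own ranks. Instead, we build the prior one rank at a time. Each stage needs to know only which ranks lie below, at, and above the current one.

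**Theorem 6.2:** *It is decidable whether a formula of $\mathcal L$ is satisfied by some system, where the state space is arbitrary and the prior is ordinal-valued.*

We need one preliminary fact.

**Lemma 6.3:** *A tableau satisfying P2 has a representation in the ordinals.*

**Proof:** It has a representation in $\mathbb Q$, constructed node by node using density. Say that $c$ *exceeds* $c'$ if there is a finite sequence of cells from $c$ to $c'$, each $\ge$ the next in some link, with at least one strict step. It suffices to show that this relation has no infinite descending sequence, since its ordinal rank function then represents the tableau.

Such a sequence would give a walk through the tree whose rational values never increase and decrease infinitely often. The walk visits each cell, and hence each node, only finitely often. Let $x_0$ be a visited node of least depth. After its last visit to $x_0$, the walk stays in the subtree of a child $x_1$. After its last visit to $x_1$, it stays in the subtree of a child $x_2$, and so on. The cells at these last visits form a proper falling track, contradicting P2. ∎

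**Proof of Theorem 6.2:** A *skeleton* assigns a $B$-view $C_h$ to each history $h$ in some nonempty subset of $\Sigma^*$. We write $C$ for the set of pairs $(h,q)$ with $q\in C_h$. Each node of a $T$-tableau determines a history, so each of its cells *projects* to a pair $(h,q)$.

For $A\subseteq A'\subseteq C$, say that $(A,A')$ *supports* $a=(h,q)$ if the following hold.

- (i) For $q'\in C_h$, we have $(h,q')\in A'$ if $q'\le q$, and $(h,q')\in A$ if $q'<q$.
- (ii) There is a $T$-tableau satisfying P1 and P2, all of whose cells project into $C$, with a coloring of its cells by $\mathit{low}<\mathit{mid}<\mathit{high}$. On each link, the coloring is monotone and all mid cells are equivalent. Low cells project into $A$, mid cells project into $A'$, and some mid cell projects to $a$.

We claim that $\varphi$ is satisfiable exactly when some skeleton has this property:

$(*)$ For every $A\subsetneq C$, there is an $A'$ with $A\subsetneq A'\subseteq C$ such that $(A,A')$ supports every member of $A'\setminus A$.

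Suppose that a system satisfies $\varphi$. Use its true $B$-views, and let $U(h,q)$ be the least rank of a run with history $h$ and type $q$. Given $A$, let $\xi$ be the least value of $U$ outside $A$, and obtain $A'$ by adding all pairs of value $\xi$. Then (i) holds for each new pair $a$.

For (ii), take a run of rank $\xi$ that witnesses $a$, and apply Lemma 3.3, prescribing the corresponding prefix. Color each cell according to whether its value is less than, equal to, or greater than $\xi$. The value of a cell is at least the $U$-value of its projection, so (ii) holds.

Conversely, assume $(*)$. Start with $A_0=\emptyset$, obtain $A_{\xi+1}$ from $A_\xi$ by $(*)$, and take unions at limits. This exhausts $C$ at some stage $\xi^*$. Put $U(a)=\xi$ for $a\in A_{\xi+1}\setminus A_\xi$. By (i), $U$ induces the given order on each $C_h$.

For each $a$, choose a colored tableau as in (ii), with an ordinal representation $u_a$ from Lemma 6.3. Give its cells $c$ the values

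$$(U(a),0,u_a(c))\ \text{ if low},\qquad(U(a),1,0)\ \text{ if mid},\qquad(\xi^*,0,u_a(c))\ \text{ if high}.$$

These triples are well-ordered lexicographically, so we may regard them as ordinals. They still represent the tableau. In any of these tableaux, a cell that projects to $a'$ has value at least $(U(a'),1,0)$. Some cell in the tableau chosen for $a'$ has exactly this value.

Take as states the nodes of all these tableaux, kept disjoint, and take their arches as labeled runs. By (1), the labels in each $T$-information set form the view at that node. The least rank of label $q$ with history $h$ is $(U(h,q),1,0)$, so the labels with history $h$ form the view $C_h$. By Lemma 3.1, $\varphi$ is satisfied. This proves the claim.

It remains to decide whether a skeleton with property $(*)$ exists. We express this in monadic second-order logic (MSO) over the tree $\Sigma^*$. The skeleton and the sets $A$, $A'$, and $\{a\}$ are labelings of this tree over finite alphabets, so only (ii) needs attention.

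Index each child in a $T$-tableau by its observation as well as its number. Condition (ii) is then an MSO property of the tree $(\Sigma\times\{0,\ldots,|Q|\})^*$, with the labelings pulled back from $\Sigma^*$. It is therefore recognized by a parity tree automaton [Thomas 1997]. Redirect the copy of the automaton sent in each direction $(o,j)$ to direction $o$. This gives an alternating parity automaton on $\Sigma^*$ that accepts exactly when (ii) holds. Such automata recognize only MSO-definable sets [Muller and Schupp 1995]. Since the MSO theory of $\Sigma^*$ is decidable [Rabin 1969], the theorem follows. ∎

## 7 RELATED WORK

The model and the proposal for a richer language are due to Friedman and Halpern [1996]. Their Theorem 4.4 is the closest predecessor of Theorem 4.1. It applies to all qualitative plausibility measures, but only up to a fixed time, and its state space grows with that time. Friedman and Halpern [1997] give a logic of knowledge, plausibility, and time. Boutilier [1998] develops a ranked model of dynamical systems that also combines revision and update. Halpern and Vardi [1989] obtain a doubly exponential bound for knowledge and time with one agent who has perfect recall.

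Section 3 adapts methods for automata with order constraints [Demri and D'Souza 2007; Exibard, Filiot, and Khalimov 2021; Demri and Quaas 2023]. Conditions P2 and P3, and the idea that they suffice in regular structures, come from that literature. Lemma 3.5 is a relative of the exponentially spaced data assignment of Exibard, Filiot, and Khalimov, which inserts new values at midpoints. Here each value must instead be a sum along a path, so that a chain can generate it. The normalization in Theorem 4.1 is the familiar technique of weight pushing [Mohri 1997].

For probabilistic chains, satisfiability is decidable for the fragment of PCTL with thresholds 0 and 1 [Brázdil et al. 2008]. Both general and finite satisfiability are undecidable for full PCTL [Chodil and Kučera 2024]. Theorem 5.1 shows that with ranks, we can compare arbitrary temporal events and retain decidability.

It is well known that questions about a *given* min-plus automaton can be undecidable [Krob 1994], and that its weights can simulate counters [Almagor, Boker, and Kupferman 2011]. Van der Meyden and Patra [2015] prove undecidability results for checking probabilistic beliefs in a given chain. These arguments use known, exact weights. In Theorem 6.1 neither the states nor the weights are given, and the simulation must work in every finite chain that obeys the ordinal laws.

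## 8 DISCUSSION

Friedman and Halpern expected that the Markov assumption would become visible once the language could talk about transitions. For finite chains with $\kappa$-rankings, our results confirm this and measure the effect. Temporal statements about beliefs alone cannot detect the assumption. Statements about transitions alone detect it in a decidable way. Together, they have consequences that no effective axiom system captures.

For a designer, this means that a finite chain can be constructed automatically from requirements on beliefs, or from laws about transitions. No algorithm can decide in general whether a finite chain meets both.

Several questions remain. Theorems 6.1 and 6.2 differ both in the size of the state space and in the range of the ranks. We have not settled the intermediate case of the full language over arbitrary $\kappa$-systems. Our positive results also assume totally ordered ranks and a fixed set of observable propositions, and $\succeq_T$ compares only continuations of the same prefix. They do not cover partially ordered plausibilities or comparisons between transitions from different states. Theorem 6.1, of course, carries over to any richer language for finite chains.

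## References

Alchourrón, C. E., P. Gärdenfors, and D. Makinson (1985). On the logic of theory change: partial meet contraction and revision functions. *Journal of Symbolic Logic 50*.

Almagor, S., U. Boker, and O. Kupferman (2011). What's decidable about weighted automata? In *ATVA '11*.

Boutilier, C. (1998). A unified model of qualitative belief change: a dynamical systems perspective. *Artificial Intelligence 98*.

Brázdil, T., V. Forejt, J. Křetínský, and A. Kučera (2008). The satisfiability problem for probabilistic CTL. In *LICS '08*.

Chodil, M. and A. Kučera (2024). The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648.

Demri, S. and D. D'Souza (2007). An automata-theoretic approach to constraint LTL. *Information and Computation 205*.

Demri, S. and K. Quaas (2023). Constraint automata on infinite data trees: from CTL(Z)/CTL\*(Z) to decision procedures. In *CONCUR '23*.

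Exibard, L., E. Filiot, and A. Khalimov (2021). Church synthesis on register automata over linearly ordered data domains. In *STACS '21*. arXiv:2004.12141.

Friedman, N. and J. Y. Halpern (1996). A qualitative Markov assumption and its implications for belief change. In *UAI '96*. arXiv:1302.3578.

Friedman, N. and J. Y. Halpern (1997). Modeling belief in dynamic systems, part I: foundations. *Artificial Intelligence 95*.

Halpern, J. Y. and M. Y. Vardi (1989). The complexity of reasoning about knowledge and time, I: lower bounds. *Journal of Computer and System Sciences 38*.

Katsuno, H. and A. Mendelzon (1991). On the difference between updating a knowledge base and revising it. In *KR '91*.

Krob, D. (1994). The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation 4*.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

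Mohri, M. (1997). Finite-state transducers in language and speech processing. *Computational Linguistics 23*.

Muller, D. E. and P. E. Schupp (1995). Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science 141*.

Piterman, N. (2007). From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science 3*.

Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society 141*.

Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change and Statistics*, Volume 2.

Thomas, W. (1997). Languages, automata, and logic. In *Handbook of Formal Languages*, Volume 3. Springer.

van der Meyden, R. and M. K. Patra (2015). Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003.

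Vardi, M. Y. and P. Wolper (1994). Reasoning about infinite computations. *Information and Computation 115*.

Zielonka, W. (1998). Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science 200*.
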